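\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\run}{\mathrm{Run}}
\newcommand{\R}{\mathbb{R}}

\title{Lower bounds on multi-layer transformers\\ with infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every fixed $L$, causal transformers with $L$ layers and infinite precision need size $n^{\Omega(1)}$ to compute the $2^L$-th iterate of a function on $n$ points. The first layer may use exact softmax. The other layers may use average-hard attention, softmax with rounded scores, or piecewise linear attention. The case $L=1$ is a theorem of Kozachinskiy. For a second task, we show that $L+1$ layers of constant size suffice, while $L$ layers need size $n^{\Omega(1/L^2)}$. The separation of Chen, Peng, and Wu has exponent $2^{-4L}$ and assumes bounded precision.
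\end{abstract}

\section{Introduction}

The earliest limitations of transformers, due to Hahn~\cite{hahn} and to Hao, Angluin, and Frank~\cite{hao}, concern heads that select a single token. Heads that average over many tokens are harder to analyze. Peng, Narayanan, and Papadimitriou~\cite{peng} showed that one small softmax layer cannot compose two functions when numbers have few bits. Kozachinskiy~\cite{koz} removed the restriction on precision. He proved that a one-layer transformer over the reals that receives the table of $\phi\colon\{1,\ldots,n\}\to\{1,\ldots,n\}$ and decides whether $\phi(\phi(1))=1$ must have $n^{\Omega(1)}$ coordinates or $n^{\Omega(1)}$ ReLU neurons. The method was extended to several heads and further tasks in~\cite{strassen}, still for one layer.

For several layers, Chen, Peng, and Wu~\cite{cpw} proved an unconditional lower bound under causal masking and bounded precision. They gave a composition task that is easy for $L+1$ layers, while for $L$ layers the product of the dimension, the number of heads, and the precision must exceed $n^{2^{-4L}}$. Their functions take an extra argument, supplied at the end of the input, which prevents pointer doubling. For ordinary $k$-hop tasks, Sanford, Hsu, and Telgarsky~\cite{sht} showed that pointer doubling works in about $\log_2 k$ layers. Their matching lower bound is conditional on a conjecture about massively parallel computation.

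Less is known for several layers at infinite precision. Kozachinskiy, Opazo, and Urrutia~\cite{indexing} handle architectures that compress the past into a few reals, such as masked linear attention. They leave multi-layer transformers as an open problem, even with masking. Dooley et al.~\cite{dooley} handle exact softmax in any fixed number of layers, but their hard functions are either non-explicit or have exponentially large alphabets.

\medskip

We extend the theorem of~\cite{koz} from one layer to any number of causal layers. Parameters, positional encodings, queries, keys, and values are arbitrary reals, and arithmetic is exact. We make one restriction: after the first layer, attention is either average-hard or has the exponential replaced by a piecewise linear function, which may have exponentially many pieces. This covers softmax with scores rounded before exponentiation.

We treat two tasks. The first is to decide whether $\phi^k(1)=1$. For $k=2^L$, we show that $L$ layers need size at least $n^{1/(8k)}$, even if all relevant pointers lead to earlier tokens (Theorem~\ref{thm:comp}). On such inputs, $L$ layers of constant size can make $2^L-1$ steps, so pointer doubling is exactly optimal. We know of no earlier unconditional proof of this, even at bounded precision. The second task is to run a given automaton on a word of length $L$, which is essentially the task of~\cite{cpw} with different parameters. Here $L+1$ layers of constant size suffice, while $L$ layers need size $n^{1/(32L^2)}$ (Theorem~\ref{thm:run}). For transformers of polylogarithmic size, this raises the depth lower bound from about $\log\log n$ to $\Omega(\sqrt{\log n/\log\log n})$. Both proofs also work in the bounded-precision model of~\cite{cpw}.

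From~\cite{koz} we take the idea of regarding partial attention sums as real parameters. From~\cite{cpw} we take the plan of cutting the input into blocks of decreasing length and building a product family of suffixes together with a dense set of prefixes. Their argument fixes the messages between blocks by the pigeonhole principle. This is impossible here, since one real number can encode the whole input. We instead equalize a discrete object, the \emph{request} that a token makes to a prefix, and let the real \emph{replies} vary. Equal requests make the replies few, and few real parameters can produce only few patterns of requests in the next layer. The other new ingredient is a recursion that mirrors pointer doubling and makes the extra arguments of~\cite{cpw} unnecessary.

We finish with a corollary for exact softmax in all layers under a margin assumption, and with the matching upper bounds. Without such an assumption, the case of exact softmax beyond the first layer remains open.

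\section{The model}

We write $[n]=\{1,\ldots,n\}$ and take logarithms to base 2. Our tasks are the following.
\begin{itemize}
\item \emph{Iterated composition}, $\comp_{n,k}$. The input is the list $\phi(n),\ldots,\phi(1)$ of values of a function $\phi\colon[n]\to[n]$. The answer is 1 if the $k$-th iterate satisfies $\phi^k(1)=1$, and 0 otherwise. The input is \emph{increasing} if $1<\phi(1)<\ldots<\phi^{k-1}(1)$.

\item \emph{Running an automaton}, $\run_{W,L}$. Let $N=W^{L(L+1)}$. The input lists a transition table $\delta\colon[N]\times[W]\to[N]$ row by row, from state $N$ down to state $1$. Then come a state $q_0\in[N]$ and letters $w_1,\ldots,w_L\in[W]$, for a total of $n=NW+L+1$ symbols. With $q_j=\delta(q_{j-1},w_j)$, the answer is 1 if $q_L=1$, and 0 otherwise.
\end{itemize}

\begin{definition}
An $L$-layer causal transformer with dimension $d$ and $H$ heads, for inputs from $\Sigma^n$, consists of
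\begin{itemize}
\item a positional encoding $p\colon[n]\times\Sigma\to\R^d$ and a vector $h\in\R^d$;
\item for every layer and head, matrices $K,Q\in\R^{d\times d}$ and a weighting rule;
\item for every layer $r$, a ReLU network $\mathcal N_r\colon\R^{d(H+1)}\to\R^d$ of any depth.
\end{itemize}
\end{definition}

On input $x_1\ldots x_n$, token $u\le n$ starts with the vector $f^0_u=p(u,x_u)$, and the output token starts with $f^0_{n+1}=h$. In layer $r$, a head at token $u$ computes the scores
\[\sigma_{uv}=\langle Kf_v^{r-1},Qf_u^{r-1}\rangle,\qquad v\le\min(u,n),\]
turns them into weights $\omega_{uv}$, and returns $\sum_v\omega_{uv}f_v^{r-1}/\sum_v\omega_{uv}$. The vector $f_u^r$ is the value of $\mathcal N_r$ on $f_u^{r-1}$ and the results of the $H$ heads. Value matrices and residual connections are thus part of $\mathcal N_r$. The answer is 1 exactly when the first coordinate of $f^L_{n+1}$ is positive. Letting the output token attend to itself would not affect the proofs.

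There are three weighting rules.
\begin{itemize}
\item \emph{Softmax}: $\omega_{uv}=e^{\sigma_{uv}}$.
\item \emph{Average-hard}: $\omega_{uv}=1$ if $v$ maximizes $\sigma_{uv}$, and $\omega_{uv}=0$ otherwise.
\item \emph{Piecewise linear}: $\omega_{uv}=\psi(\sigma_{uv})$. Here $\R$ is partitioned into finitely many intervals, called pieces, and $\psi$ is affine on each piece. It need not be continuous. We require that $\sum_v\omega_{uv}\ne0$ on all inputs.
\end{itemize}
A transformer is \emph{admissible} if softmax heads occur only in its first layer. Its \emph{size} is the least integer $s\ge2$ such that $d,H\le s$, every $\mathcal N_r$ has at most $s$ neurons, and every $\psi$ has at most $2^s$ pieces. For example, rounding a score to an $s$-bit number and then exponentiating it is an allowed $\psi$.

For one layer the order of the input tokens is irrelevant. Hence the model of~\cite{koz} is contained in the case $L=H=1$, and the composition task of that paper is $\comp_{n,2}$.

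\section{Proofs}

\begin{theorem}\label{thm:comp}
There is an absolute constant $C$ with the following property. Let $L\ge1$, $k=2^L$, and $n\ge2^{Ck^2}$. Then every admissible $L$-layer transformer that computes $\comp_{n,k}$ on all increasing inputs has size at least $n^{1/(8k)}$.
\end{theorem}

We need three lemmas. A \emph{circuit} has real inputs, arbitrary real constants, binary gates $+,-,\times,/$, and unary sign gates with values in $\{-1,0,1\}$. We only evaluate it where no division by zero occurs. It has \emph{complexity} $t$ if its depth is at most $t$ and it has at most $2^t$ gates. Its \emph{trace} on an input is the list of values of all its sign gates.

The first lemma is the standard level-by-level count of sign patterns, as in~\cite{bmm}; see~\cite{ysl} for its use with hard attention.

\begin{lemma}\label{lem:count}
A circuit with $P$ inputs and complexity $t\ge1$ has at most $2^{7Pt^2}$ traces.
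\end{lemma}
\begin{proof}
The case $P=0$ is trivial. We use Warren's theorem~\cite{warren} in the form given in~\cite{gj}: if $M\ge P\ge1$, then $M$ polynomials of degree at most $D\ge1$ in $P$ real variables realize at most $(8eDM/P)^P$ sign vectors in $\{-1,0,1\}^M$. In particular, $(8eDM)^P$ is an upper bound for every $M\ge1$.

Fix the values of the sign gates of depth less than $a$. On the inputs that give these values, every gate of depth $a'<a$ is a quotient of two fixed polynomials of degree at most $2^{a'}$, with non-zero denominator. So every sign gate of depth $a$ returns the sign of a fixed polynomial of degree at most $2^t$. These gates jointly take at most $(8e\,4^t)^P\le2^{7Pt}$ values. Now multiply over $a=1,\ldots,t$.
\end{proof}

The second lemma describes what a token needs from a prefix of the input. From now on, $b=s(s+1)^2$.

\begin{lemma}\label{lem:cut}
Take an admissible transformer of size $s$, a layer $r$, and positions $1\le c<u\le n+1$. Write inputs as $xy$ with $|x|=c$. One can assign to every input a \emph{request} and a \emph{reply}, both independent of the symbols to the right of $u$, such that:
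\begin{enumerate}
\item[(i)] the reply is a vector in $\R^b$, determined by $x$ and the request;
\item[(ii)] for every $x$ there is a circuit whose trace on $f_u^{r-1}$, together with the symbol of token $u$, determines the request;
\item[(iii)] for every $y$ there is a circuit, independent of $x$, that computes $f_u^r$ from the reply and the vectors $f_v^{r-1}$ with $c<v\le u$.
\end{enumerate}
These circuits have complexity $O(s^2+\log n)$.
\end{lemma}
\begin{proof}
The request and the reply have one component for each head. Write $f_v$ for $f_v^{r-1}$ and put $\tilde f_v=(f_v,1)\in\R^{d+1}$. By masking, $f_1,\ldots,f_c$ depend only on $x$, so they may be used as constants in (ii). For (iii), it suffices to compute $\sum_v\omega_{uv}\tilde f_v$ for every head, divide by the last coordinate, and apply $\mathcal N_r$.

\emph{Softmax.} Here $r=1$. The request is the symbol of token $u$ (empty for the output token), and the reply is $\sum_{v\le c}\omega_{uv}\tilde f_v$. The weights $\omega_{uv}$ with $v>c$ are constants once $y$ is fixed.

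\emph{Average-hard.} The request is the set $A$ of positions that maximize $\sigma_{uv}$ among $v\le c$. It is found by comparing these scores in pairs. The reply is $\sum_{v\in A}\tilde f_v$. From it we compute the mean $g$ of the vectors $f_v$, $v\in A$, and then the largest score in the prefix, which is $\langle Kg,Qf_u\rangle$. Pairwise comparisons among this number and the scores with $v>c$ tell us which of the reply and the vectors $\tilde f_v$, $v>c$, belong in the sum.

\emph{Piecewise linear.} The request lists, for every $v\le c$, the piece that contains $\sigma_{uv}$. It is found by comparing these scores with all endpoints of the pieces. If $\psi(\sigma)=\alpha_v\sigma+\gamma_v$ on the piece listed for $v$, then
\[\sum_{v\le c}\omega_{uv}\tilde f_v=\Big(\sum_{v\le c}\tilde f_v\,\big(\alpha_vQ^{\top}Kf_v,\ \gamma_v\big)^{\top}\Big)\tilde f_u.\]
The reply is the $(d+1)\times(d+1)$ matrix in the large parentheses. The weights with $v>c$ are computed directly, again by comparisons with the endpoints.

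The reply has at most $H(d+1)^2\le b$ coordinates, and we pad it with zeros. Comparisons are made in parallel, and long sums and products are computed by balanced trees. The network $\mathcal N_r$ takes depth $O(s\log s)$. Altogether, the depth is $O(s\log s+\log n)$ and there are $n^{O(1)}2^{O(s)}$ gates.
\end{proof}

The third lemma is a convexity argument of the K\H{o}v\'ari--S\'os--Tur\'an type. It plays the role of the rectangle-finding step in~\cite{cpw}. The \emph{density} of a subset is its size divided by the size of the ambient set.

\begin{lemma}\label{lem:select}
Let $X,I,V$ be non-empty finite sets, let $J\subseteq I$, and let $R\subseteq X\times V^I$ have density at least $2^{-\Delta}$. For every $x\in X$, let the set $\{z:(x,z)\in R\}$ be colored with at most $2^\Gamma$ colors. Let $\lambda$ be a positive integer, and assume that
\[\Delta+\Gamma\le|J|/2,\qquad \lambda|J|\ge4|V|.\]
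Then there are a set $Z\subseteq V^I$ with $|Z|\le\lambda$ and a set $R'\subseteq X$ of density at least $2^{-\lambda(\Delta+\Gamma)-1}$ such that $R'\times Z\subseteq R$, the set $Z$ is monochromatic for every $x\in R'$, and $|\bigcup_{z\in Z}z(J)|\ge|V|/2$.
\end{lemma}
\begin{proof}
Let $\alpha_x$ be the density in $V^I$ of the largest color class for $x$ (zero if there is none). The average of $\alpha_x$ is at least $2^{-\Delta-\Gamma}$. Let $Z$ consist of $\lambda$ independent uniform samples from $V^I$, and let $R'$ be the set of $x$ for which $Z$ lies in one color class. By convexity, the expected density of $R'$ is at least
\[\mathbb E_x\,\alpha_x^\lambda\ge\varepsilon:=2^{-\lambda(\Delta+\Gamma)}.\]
By a union bound over subsets of $V$, the probability that $|\bigcup_{z\in Z}z(J)|<|V|/2$ is at most
\[2^{|V|-\lambda|J|}\le2^{-3\lambda|J|/4}\le\varepsilon\,2^{-\lambda|J|/4}\le\varepsilon/2.\]
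Hence some outcome outside this event gives $R'$ of density at least $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that the size is $s<n^{1/(8k)}$. Put $\mu=\lfloor n^{1/k}\rfloor\ge2$ and $\lambda=8\mu$. Split an initial segment of $[n]$ into consecutive intervals $I_1=\{1\},I_2,\ldots,I_k$ of lengths $n_j=\mu^{j-1}$. We only consider functions $\phi$ that map $I_j$ into $I_{j+1}$ for $j<k$, map $I_k$ into $\{1,2\}$, and equal 1 elsewhere. All of them give increasing inputs.

\emph{Block $j$} consists of the tokens that hold the values of $\phi$ on $I_j$, and block 0 is the output token. Thus blocks are numbered from right to left, and everything to the left of block $k$ is fixed. \emph{Cut $j$} is the boundary between blocks $j+1$ and $j$. Let $X_j$ be the set of allowed fillings of block $j$, and let $X_{>j}=X_k\times\ldots\times X_{j+1}$.

We will keep at most $\lambda$ fillings for each of the blocks $1,\ldots,k-1$, so that their combinations lead to half of the entries of block $k$. We will also arrange that each reply needed to compute the answers ignores one of these fillings. There will then be too few replies to determine so many entries.

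Every circuit below consists of $n^{O(1)}$ circuits from Lemma~\ref{lem:cut} and additional sign gates, with at most $L+1$ of these parts on any path. (Here we use $\lambda^k\le8^kn\le n^4$.) So they all have a common complexity $t=O(Ls^2\log n)$. Put $\beta=21Lbt^2=O(L^3s^7\log^2n)$. If $C$ is large enough, then $s<n^{1/(8k)}$ and $n\ge2^{Ck^2}$ imply $\mu\ge k8^k\beta$. Therefore
\begin{equation}\label{eq:budget}
(2j-1)\beta\lambda^{j-2}\le n_j/4\qquad\text{for }1\le j\le k.
\end{equation}

\medskip\noindent\emph{The invariants.}
For $j=1,\ldots,k-1$, we construct sets $Z_j\subseteq X_j$ with $|Z_j|\le\lambda$ and sets $R_j\subseteq X_{>j}$. Write $Z_{\le j}=Z_j\times\ldots\times Z_1$; the set $Z_{\le0}$ contains just the empty word. We require the following.
\begin{enumerate}
\item[(a)] $R_j\times Z_j\subseteq R_{j-1}$.
\item[(b)] The set $J_{j+1}\subseteq I_{j+1}$ of values that $\phi^j(1)$ takes on $Z_{\le j}$ has size at least $n_{j+1}/2$.
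\item[(c)] $R_j$ has density at least $2^{-2j\beta\lambda^{j-1}}$.
\item[(d)] Write $j=i+2^r$, where $2^r$ is the largest power of two dividing $j$. Take any $x\in R_j$, any $y\in Z_{\le j-1}$, and any token in blocks $0,\ldots,i$. Its request at cut $j$ in layer $r+1$, on input $xzy$, is the same for all $z\in Z_j$.
\end{enumerate}
We start with $R_0=X_{>0}$ and $J_1=\{1\}$, so that (b) and (c) hold for $j=0$.

\begin{claim}
Suppose that the construction has been carried out for all $j\le m$. Let $0\le r\le L$, and let $i\ge0$ be a multiple of $2^r$ with $i+2^r-1\le m$. Then there are a map $\theta\colon R_m\to\R^P$ with $P\le3rb\lambda^{m-1}$ and a single circuit with the following property. For every $x\in R_m$, the circuit computes from $\theta(x)$ the layer-$r$ vectors of all tokens in blocks $0,\ldots,i$, on all inputs $xy$ with $y\in Z_{\le m}$.
\end{claim}

We prove the claim by induction on $r$. For $r=0$, the vectors are determined by $y$, so they are constants of the circuit.

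Let $r\ge1$ and $j=i+2^{r-1}$. Then $j\le m$, the largest power of two dividing $j$ is $2^{r-1}$, and $j+2^{r-1}-1\le m$. By induction, we have a map and a circuit for the layer-$(r-1)$ vectors in blocks $0,\ldots,j$. By Lemma~\ref{lem:cut}(iii), it is enough to append to $\theta(x)$ the layer-$r$ replies at cut $j$ to the tokens in blocks $0,\ldots,i$.

Write $y=z_m\ldots z_1$. By (a), the prefix $xz_m\ldots z_{j+1}$ belongs to $R_j$. By (d) and Lemma~\ref{lem:cut}(i), the replies in question do not depend on $z_j$. Moreover, the reply to a token in block $\ell\ge1$ does not depend on $z_{\ell-1},\ldots,z_1$. It therefore suffices to store one reply for each token and each choice of the remaining fillings. Their number is at most
\[\lambda^{m-1}+\sum_{\ell=1}^{i}n_\ell\lambda^{m-\ell}=\lambda^{m-1}\Big(1+\sum_{\ell=1}^i8^{1-\ell}\Big)\le3\lambda^{m-1},\]
where the first term accounts for the output token. Each reply has $b$ coordinates, and the claim follows.

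\medskip\noindent\emph{Constructing $Z_j$ and $R_j$.}
Write $j=i+2^r$ as in (d). Note that $r+1\le L$, because $j<2^L$. Apply the claim with these $i,r$ and with $m=j-1$.

Fix $x\in X_{>j}$. For every $y\in Z_{\le j-1}$ and every token in blocks $0,\ldots,i$, feed the layer-$r$ vector of this token into the circuit of Lemma~\ref{lem:cut}(ii) for the prefix $x$ and layer $r+1$. Color each $z\in X_j$ such that $xz\in R_{j-1}$ by the trace of the combined circuit on $\theta(xz)$. Fillings of the same color agree on all requests mentioned in (d). By Lemma~\ref{lem:count}, there are at most $2^\Gamma$ colors, where $\Gamma=\beta\lambda^{j-2}$.

Now apply Lemma~\ref{lem:select} to $R_{j-1}$, with $I=I_j$, $V=I_{j+1}$, $J=J_j$, and $\Delta=2(j-1)\beta\lambda^{j-2}$. Its hypotheses hold by \eqref{eq:budget} and (b):
\[\Delta+\Gamma\le n_j/4\le|J_j|/2,\qquad\lambda|J_j|\ge4\mu n_j=4|I_{j+1}|.\]
The resulting sets $Z_j,R_j$ satisfy (a), (b), and (d). They satisfy (c) because
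\[\lambda(\Delta+\Gamma)+1=(2j-1)\beta\lambda^{j-1}+1\le2j\beta\lambda^{j-1}.\]

\medskip\noindent\emph{The contradiction.}
Apply the claim with $m=k-1$, $i=0$, and $r=L$, and attach a sign gate to the first coordinate of each output vector. By Lemma~\ref{lem:count}, as $x$ ranges over $R_{k-1}\subseteq\{1,2\}^{I_k}$, the list of answers on the inputs $xy$, $y\in Z_{\le k-1}$, takes at most $2^{\beta\lambda^{k-2}}$ values. Since the answers are correct, this list determines $x$ on $J_k$. So $R_{k-1}$ has density at most $2^{\beta\lambda^{k-2}-n_k/2}$. Together with (c), this gives $n_k/2\le(2k-1)\beta\lambda^{k-2}$, contrary to \eqref{eq:budget}.
\end{proof}

If the table is listed in the order $\phi(1),\ldots,\phi(n)$, the same proof applies to $2^L+1$ steps: fix $\phi(1)=n$ and place the blocks at the right end.

For automata, the letters at the end of the input take over the role of the recursion, and we need only $L+1$ blocks instead of $2^L$.

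\begin{theorem}\label{thm:run}
There is an absolute constant $C$ with the following property. Let $L\ge1$ and $W\ge(2L)^C$. Then every admissible $L$-layer transformer that computes $\run_{W,L}$ has size at least $W^{1/8}\ge n^{1/(32L^2)}$.
\end{theorem}
\begin{proof}
The last inequality holds since $n\le W^{L^2+L+2}\le W^{4L^2}$. Suppose that the size is $s<W^{1/8}$. Put $\mu=W^L$, $\lambda=8\mu$, and $n_j=(\mu W)^{j-1}$. Split an initial segment of $[N]$ into consecutive intervals $S_1,\ldots,S_L$ with $|S_j|=\mu n_j$. They fit because $2\mu n_L\le(\mu W)^L=N$.

Block 0 consists of the $L$ letters and the output token. Block 1 is the token with $q_0$. For $1\le j\le L$, block $j+1$ consists of the rows of $\delta$ indexed by $S_j$. Thus block $j\ge1$ has $n_j$ tokens. We fill it with elements of $S_j$ if $j\le L$, and with elements of $\{1,2\}$ if $j=L+1$. The remaining rows are fixed. Cuts and the sets $X_j,X_{>j}$ are defined as before, but now $Z_{\le j}=Z_j\times\ldots\times Z_1\times[W]^L$.

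Since $(\lambda W)^L\le n^2$, all circuits below again have complexity $t=O(Ls^2\log n)$. Hence $L^2bt^2=O(L^8s^7\log^2W)$, and for $C$ large enough we have
\begin{equation}\label{eq:W}
W\ge 8\cdot7\cdot18\,L^2bt^2.
\end{equation}

Starting with $R_0=X_{>0}$, we construct for $j=1,\ldots,L$ sets $Z_j\subseteq X_j$ with $|Z_j|\le\lambda$ and sets $R_j\subseteq X_{>j}$ with the following properties.
\begin{enumerate}
\item[(b$'$)] Let $J_{j+1}$ be the set of tokens of block $j+1$ that the automaton reads for some $y\in Z_{\le j}$. Then $|J_{j+1}|\ge n_{j+1}/2$.
\item[(c$'$)] $R_j$ has density at least $2^{-n_{j+1}/8}$.
\item[(d$'$)] Take any $x\in R_j$, any $y\in Z_{\le j-1}$, and any token of block 0. Its requests at cut $j$ in layers $1,\ldots,j$, on input $xzy$, are the same for all $z\in Z_j$.
\end{enumerate}
The first two properties hold for $j=0$, where $J_1$ is the whole of block 1.

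Suppose that the construction has reached $m$, where $0\le m\le L$. We show that the vectors of block 0 in layers $0,\ldots,m$, on all inputs $xy$ with $y\in Z_{\le m}$, are computed by one circuit from a short vector $\theta(x)$, for all $x\in R_m$. For $m=0$ they are constants. For $m\ge1$, the vector $\theta(x)$ has two parts.

The first part lists the vectors of blocks $1,\ldots,m$ in layers $0,\ldots,m-1$. Vectors in block $\ell$ depend only on $x$ and the fillings of blocks $\ell,\ldots,m$. In particular, they do not depend on the letters. So the length of this part is at most
\[Ld\sum_{\ell=1}^mn_\ell\lambda^{m-\ell+1}=Ld\lambda n_m\sum_{\ell=1}^m(8/W)^{m-\ell}\le16Ld\,n_{m+1}/W.\]
The second part lists the replies at cut $m$ to the tokens of block 0 in layers $1,\ldots,m$. By (d$'$) and Lemma~\ref{lem:cut}(i), they do not depend on the filling of block $m$. So the length of this part is at most
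\[L(L+1)b\,W^L\lambda^{m-1}\le2L^2b\,8^{m-1}\mu^m\le2L^2b\,n_{m+1}/W.\]
Lemma~\ref{lem:cut}(iii), applied layer by layer, gives the circuit. The total length of $\theta(x)$ is at most $18L^2b\,n_{m+1}/W$. By Lemma~\ref{lem:count} and \eqref{eq:W}, any circuit of complexity $t$ with this many inputs has at most $2^{n_{m+1}/8}$ traces.

To construct $Z_j$ and $R_j$, take $m=j-1$ and fix $x\in X_{>j}$. To the computed vectors of block 0, attach the circuits of Lemma~\ref{lem:cut}(ii) for the prefix $x$ and layers $1,\ldots,j$. Color each $z$ such that $xz\in R_{j-1}$ by the trace on $\theta(xz)$. Lemma~\ref{lem:select} applies to $R_{j-1}$ with $V=S_j$, $J=J_j$, and $\Delta=\Gamma=n_j/8$, since $n_j/4\le|J_j|/2$ and $\lambda|J_j|\ge4|S_j|$. It gives (d$'$). It gives (c$'$) because
\[\lambda n_j/4+1\le3\mu n_j\le n_{j+1}/8.\]
It also ensures that $q_{j-1}$ takes at least $|S_j|/2$ values on $Z_{\le j}$. The letter $w_j$ can be chosen freely without changing $q_{j-1}$, so $|J_{j+1}|\ge W|S_j|/2$. This is (b$'$).

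Finally, take $m=L$ and attach sign gates to the outputs. As $x$ ranges over $R_L$, the list of answers on the inputs $xy$, $y\in Z_{\le L}$, takes at most $2^{n_{L+1}/8}$ values. By (b$'$), it determines at least $n_{L+1}/2$ entries of $x$. So $R_L$ has density at most $2^{-3n_{L+1}/8}$, contrary to (c$'$).
\end{proof}

In the model of~\cite{cpw}, all heads are softmax and the maps $\mathcal N_r$ are arbitrary, but vectors and partial attention sums have $\kappa$ bits per coordinate. Both theorems hold there with $s=\max(2,d,H,\kappa)$. Indeed, let the request be $f_u^{r-1}$ itself, let the reply consist of the sums $\sum_{v\le c}\omega_{uv}\tilde f_v$, and use arbitrary functions in place of circuits. A vector $\theta$ of length $P$ now takes at most $2^{\kappa P}$ values, so it can serve as its own trace.

Over the reals, exact softmax can be allowed everywhere if the parameters are not too large and the output is not too close to zero.

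\begin{corollary}\label{cor:softmax}
Fix $L$. Let an $L$-layer transformer of size $s$, all of whose heads are softmax, compute one of the tasks in Theorems~\ref{thm:comp} and~\ref{thm:run}. Suppose that its parameters, including the coordinates of $p$ and $h$, are at most $2^\kappa$ in absolute value, where $\kappa\ge1$. Suppose also that the first coordinate of $f^L_{n+1}$ is at least $2^{-\kappa}$ in absolute value on every input of the task. Then $s+\kappa\ge n^{\Omega(1)}$.
\end{corollary}
\begin{proof}
We use the maximum norm. There is a number $G=2^{O(s(\kappa+\log s))}$ with $G\ge2^\kappa$ such that every $\mathcal N_r$ is $G$-Lipschitz,
\[\|\mathcal N_r(f)\|\le G\max(1,\|f\|),\qquad|\langle Kf,Qg\rangle|\le G\|f\|\|g\|.\]
With any positive weights, heads return convex combinations. So all vectors have norm at most $M=G^{L+1}$, and all scores lie in $[-GM^2,GM^2]$.

Modify the transformer by rounding the scores in this interval to multiples of $\eta$ before exponentiation. Suppose that the layer-$(r-1)$ vectors of the two transformers differ by at most $\varepsilon$. Then the exponents in layer $r$ differ by at most $2GM\varepsilon+\eta$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so the layer-$r$ vectors differ by at most
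\[G\big(\varepsilon+2M(2GM\varepsilon+\eta)\big)\le5G^2M^2(\varepsilon+\eta).\]
The final error is thus at most $(10G^2M^2)^L\eta$, which is below $2^{-\kappa}$ for some $\eta=G^{-O(L^2)}$. The modified transformer gives the same answers, is admissible, and has size $O(L^2s(\kappa+\log s))$. Now apply the theorems.
\end{proof}

The number of layers in both lower bounds is optimal. The first construction below is the usual pointer doubling, as in~\cite{sht}.

\begin{theorem}\label{thm:upper}
Average-hard transformers of size $O(1)$ compute, on increasing inputs, $\comp_{n,2^L-1}$ with $L$ layers and $\comp_{n,2^L}$ with $L+1$ layers. They compute $\run_{W,L}$ with $L+1$ layers.
\end{theorem}
\begin{proof}
Let token $v$ store $1,v,v^2$, and its symbol. The score $2\pi v-v^2$ has its unique maximum at $v=\pi$. Hence one head lets a token copy the vector at any earlier position $\pi$ that is an affine function of its own vector.

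In $\comp_{n,k}$, the value $\phi(a)$ is at position $n+1-a$. Treat the output token as the element $a=0$, with $\phi(0)=1$. The token of $a$ keeps a register $\rho(a)$, initially $\phi(a)$, and each layer replaces it by $\rho(\rho(a))$. On increasing inputs we have $0<\phi(0)<\ldots<\phi^k(0)$, so lookups along this path go to earlier tokens. By induction, after layer $r$ the register of $\phi^j(0)$ holds $\phi^{j+2^r}(0)$ whenever $j+2^r\le k+1$. For both values of $k$, the output token therefore holds $\phi^{2^L-1}(1)$ after $L$ layers. If $k=2^L$, one more layer reads the value of $\phi$ at this point. The transformer outputs $3/2-\phi^k(1)$.

In $\run_{W,L}$, the output token uses two heads. It reads $q_0$ and $w_1$ in layer 1. In layer $j+1$, it reads $q_j$ from position $(N-q_{j-1})W+w_j$, and also $w_{j+1}$ if $j<L$. It outputs $3/2-q_L$.
\end{proof}

Admissibility enters the lower bounds only through Lemma~\ref{lem:cut}. For an exact softmax head in a later layer, the contribution of a prefix is a sum of up to $n$ exponentials of a real query, and we do not know how to recover it from a discrete request and a short reply. Whether Corollary~\ref{cor:softmax} holds with no dependence on $\kappa$ is open already for two layers.

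\begin{thebibliography}{99}

\bibitem{bmm} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

\bibitem{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

\bibitem{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{Transactions of the ACL} 8, 2020.

\bibitem{hao} Y.~Hao, D.~Angluin, and R.~Frank. Formal language recognition by hard attention transformers: perspectives from circuit complexity. \emph{Transactions of the ACL} 10, 2022.

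\bibitem{koz} A.~Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

\bibitem{indexing} A.~Kozachinskiy, V.~Opazo, and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

\bibitem{strassen} A.~Kozachinskiy, F.~Urrutia, H.~Jimenez, T.~Steifer, G.~Pizarro, M.~Fuentes, F.~Meza, C.~Calderon, and C.~Rojas. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

\bibitem{peng} B.~Peng, S.~Narayanan, and C.~Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164, 2024.

\bibitem{sht} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.

\bibitem{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133, 1968.

\bibitem{ysl} C.~Yang, N.~Srebro, and Z.~Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

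\end{thebibliography}

\end{document}
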